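# LIMIT DISTRIBUTION OF THE ERROR OF EXPECTED IMPROVEMENT WITH NOISY OBSERVATIONS AT A SMOOTH INTERIOR MINIMUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected improvement algorithm, with the least conditional mean as its reference level, is studied on a compact convex set in $R^n$ under Gaussian noise. The objective is a realization of the Gaussian model, which is twice continuously differentiable and has jointly nondegenerate value and gradient. On the event that the minimum is unique, interior and nondegenerate, the normalized errors converge to a non-Gaussian law depending only on $n$. The design remains random in the limit. Nevertheless, the coverage of Bayesian intervals for the minimum, computed with the objective held fixed, tends to the nominal level. Both limits hold in probability with respect to the objective.

**Key words:** global optimization, random noise, expected improvement, limit distribution, coverage.

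**1. Introduction. Formulation of problem.** In minimization under noise, convergence alone is of limited use. One also needs the size of the error after $k$ observations, and one needs to know whether the error bounds supplied by the statistical model can be trusted. These questions are considered here for the algorithm of Katkauskaitė (1990), which rests on the axiomatic approach of Žilinskas (1986).

A function $f$ on $A\subset R^n$ is observed as $z_i=f(x_i)+\varepsilon_i$. Its model is a Gaussian function $\xi$, with conditional mean $m_k$ and variance $s_k$ given the data $\mathcal F_k$ of the first $k$ steps. Put $y_{0k}=\min_A m_k=m_k(x_{0k})$. The point $x_{k+1}$ maximizes over $A$ the expected improvement

$$U_k(x)=\mathsf E[(y_{0k}-\xi(x))_+\mid\mathcal F_k]=\sqrt{s_k(x)}\;\psi\Big(\frac{m_k(x)-y_{0k}}{\sqrt{s_k(x)}}\Big). \tag{1}$$

Here $\psi(z)=\varphi(z)-z(1-\Phi(z))$, with $\varphi,\Phi$ the standard normal density and distribution function. The first point is arbitrary, and ties are broken by any measurable rule.

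Katkauskaitė proved that $y_{0k}\to\min f$ in probability on a finite set. For finitely many independent alternatives, Ryzhov (2016) found the asymptotic allocation of observations. On a continuum, the closest results are upper bounds. For (1) with $f$ drawn from the model, J. Wang et al. (2025) bound the cumulative loss by $k^{3/4}$ times logarithms for the Gaussian covariance, and by larger powers for Matérn covariances. S. Wang et al. (2026) bound the final error of a modified algorithm by $k^{-1/2}$ times logarithms for the Gaussian covariance. Scarlett (2018) gives a lower bound of order $\sqrt k$ on the cumulative loss of any algorithm for smooth models with $n=1$.

The assumptions of this paper are as follows.

*A1.* The set $A$ is compact and convex with nonempty interior. The function $\xi$ has mean zero, covariance $r$ and realizations in $C^2(A)$. The vector $(\xi(x),\nabla\xi(x))$ is nondegenerate for every $x\in A$.

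*A2.* The objective is $f=\xi$. The errors $\varepsilon_i$ are independent $N(0,\sigma^2)$ variables, independent of $\xi$. Both $r$ and $\sigma>0$ are known.

Let $\Omega_0$ be the event that $f$ attains its minimum $f^*$ at a single point $x^*$, interior to $A$, with positive definite Hessian $H$. We assume $\mathsf P(\Omega_0)>0$. The Gaussian covariance and the Matérn covariances of smoothness greater than 2 on a cube satisfy these conditions.

It is proved that on $\Omega_0$, for every $n$,

$$\begin{gathered}\Big(\frac{\sqrt k}{\sigma}(y_{0k}-f^*),\ \frac{\sqrt k}{\sigma}(f(x_{0k})-f^*),\ \frac1{\sigma\sqrt k}\sum_{i\le k}(f(x_i)-f^*)\Big)\\ \Rightarrow\ \Big(g-a^TD+\tfrac12|a|^2,\ \tfrac12|a|^2,\ \tfrac12\operatorname{tr}S+\tfrac12|a-D|^2\Big).\end{gathered} \tag{2}$$

The pair $(D,S)$ has the stationary law of an explicit diffusion depending only on $n$. Given this pair, $a\sim N(0,S^{-1})$ and $g\sim N(0,1)$ are independent. Thus the limit does not depend on the model, the region or the objective. The conditional law given $f$ has the same limit, in probability with respect to $f$ (Theorem 2).

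The matrix $S$ is the limit of the normalized scatter of the design, and it is random. Hence the stability condition of Lai and Wei (1982), the usual basis of inference after adaptive sampling, fails. Without it Bayesian intervals can have the wrong coverage (Du et al., 2025), and standardized means can have non-Gaussian limits (Han, 2026). Nevertheless, under A1–A2 and on $\Omega_0$, the coverage given $f$ for algorithm (1) tends in probability to the nominal level (Theorem 3).

The closest method is that of Han (2026), who treats Thompson sampling with finitely many tied arms by logarithmic time, Hörmander's condition and the support theorem. Here the limiting equation must be extracted from an infinite-dimensional model, and its coefficients are both degenerate and discontinuous. The link between invariance and exact coverage, which underlies Theorem 1, is classical for fixed experiments (Hora and Buehler, 1966). Standard stochastic calculus is used as in Revuz and Yor (1999) and Stroock and Varadhan (1979).

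**2. Asymptotic properties of the parameters of the algorithm.** Dividing all values by $\sigma$, take $\sigma=1$. The symbols $O_P,o_P$ refer to $\mathsf P(\cdot\mid\Omega_0)$. In this section $c,C$ are positive finite constants, possibly random but independent of the running indices.

Given $\mathcal F_k$, the function $\xi$ is Gaussian, with the same mean and covariance $r_k$ as for a fixed design (Bect et al., 2019). They satisfy

$$m_k(x)=\sum_{i\le k}r(x,x_i)(z_i-m_k(x_i)),\qquad r_k(x,x')=r(x,x')-\sum_{i\le k}r(x,x_i)r_k(x_i,x'). \tag{3}$$

We have $s_k(x)\ge c/k$, since this holds even if the part of $\xi$ independent of $\xi(x)$ is revealed. Let $p_k(x)^2$ be the trace of the conditional covariance of $\nabla\xi(x)$. The function $p_k$ decreases in $k$ and is Lipschitz in $x$, uniformly in $k$. If a convex set $K\subset A$ contains $x$ and $L$ of the first $k$ points, then

$$\sqrt{s_k(x)}\le L^{-1/2}+\operatorname{diam}K\cdot\sup_Kp_k, \tag{4}$$

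because the average of $\xi$ over these points has conditional variance at most $1/L$. Put

$$\eta_k=\|\xi-m_k\|_{C^2}+\big(\mathsf E[\|\xi-m_k\|_{C^2}^2\mid\mathcal F_k]\big)^{1/2}.$$

**Lemma 1.** Almost surely $\eta_k\to0$. Moreover,

$$\sum_{i\le k}|x_i-x^*|^3=O_P(k^{1/4}),\quad |x_{0k}-x^*|+p_k(x^*)=O_P(k^{-1/4}),\quad s_k(x^*)=O_P(k^{-1}).$$

**Proof.** The martingale $m_k$ converges almost surely in $C^2(A)$. By (4) and compactness, $s_k(x_{k+1})\to0$, so $\max U_k\to0$. Since $m_k$ is bounded, $s_k(x)\to0$ for every $x$. Therefore the limit of $m_k$ is $\xi$, and $\eta_k\to0$ by dominated convergence for conditional expectations. On $\Omega_0$ we obtain $x_{0k}\to x^*$ and, for large $k$,

$$c|x-x_{0k}|^2\le m_k(x)-y_{0k}\le C|x-x_{0k}|^2,\qquad x\in A,$$

as well as $|\nabla m_k(x)|\ge c|x-x_{0k}|$ near $x^*$.

Let $T_i=\min\{k:p_k(x_{0k})\le2^{-i}\}$. These stopping times are finite and tend to infinity. Put

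$$M_i=1+2^i\sup_{k\ge T_i}|\nabla(m_k-m_{T_i})(x_{0T_i})|.$$

By Doob's inequality and conditional normality, every moment of $M_i$ is bounded uniformly in $i$. For large $i$ and all $k\ge T_i$, including $k=\infty$, we have $|x_{0k}-x_{0T_i}|\le CM_i2^{-i}$. Hence, with $\varrho_i=CM_i2^{-i}$ and $C\ge1$,

$$|x_{0k}-x^*|\le\varrho_i,\qquad p_k(x)\le C(\varrho_i+|x-x^*|). \tag{5}$$

Let $\mathcal B_i=\{k:T_i\le k<\max(T_{i+1},16^i)\}$. For $k\in\mathcal B_i$ we claim that $\max U_k\ge c4^{-i}$. If $k<16^i$, evaluate $U_k$ at $x_{0k}$. If $k<T_{i+1}$, then for some unit vector $e$ the difference of $\xi$ at the points $x_{0k}\pm2^{-i}e$ has conditional standard deviation at least $(n^{-1/2}-C\eta_k)4^{-i}$. Evaluate $U_k$ at whichever of these points has the larger variance.

Since $\psi(z)\le Cz^{1-1/\theta}$ for fixed $0<\theta\le1$, it follows that

$$\sqrt{s_k(x_{k+1})}\ge c\,4^{-i\theta}(m_k(x_{k+1})-y_{0k})^{1-\theta},\qquad k\in\mathcal B_i.$$

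Divide $A$ into the ball of radius $2\varrho_i$ about $x^*$ and the surrounding dyadic shells. Use $\theta=1$ in the ball and $\theta=1/(4n+8)$ in the shells. In a piece of outer radius $d=2^{-i}q$, the last bound is at least $cd^2q^{-2\theta}$.

Cover the piece by $Cq^{2n\theta}$ convex cells of diameter $c'dq^{-2\theta}$, with $c'$ small. By (4) and (5), each cell is chosen at most $Cd^{-4}q^{4\theta}$ times during $\mathcal B_i$. The number of choices in the piece, multiplied by $d^3$, is thus at most $C2^iq^{(2n+4)\theta-1}$. Summation gives

$$\sum_{k\in\mathcal B_i}(|x_{k+1}-x^*|+2^{-i})^3\le C2^iM_i^{2n+3}.$$

Summing over $i$ proves the first estimate and shows that $T_i=O_P(16^i)$. Now (5) gives the second. At least half of the first $k$ points lie within $O_P(k^{-1/4})$ of $x^*$, so (4) gives the third. ∎

From now on use affine coordinates in which $x^*=0$ and $H=I$. With $\bar x_k=k^{-1}\sum_{i\le k}x_i$, define

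$$g_k=k^{-1/2}\sum_{i\le k}\varepsilon_i,\qquad b_k=k^{1/4}\bar x_k,\qquad S_k=k^{-1/2}\sum_{i\le k}(x_i-\bar x_k)(x_i-\bar x_k)^T,$$

$$N_k=k^{-1/4}\sum_{i\le k}(x_i-\bar x_k)\varepsilon_i,\qquad a_k=-S_k^{-1}N_k,\qquad D_k=a_k-b_k.$$

**Lemma 2.** These quantities and $S_k^{-1}$ are $O_P(1)$. Uniformly for bounded $u$,

$$\begin{aligned}\sqrt k\,(m_k(k^{-1/4}u)-f^*)&=\tfrac12|u|^2+g_k-a_k^T(u-b_k)+o_P(1),\\ k\,s_k(k^{-1/4}u)&=1+(u-b_k)^TS_k^{-1}(u-b_k)+o_P(1).\end{aligned} \tag{6}$$

**Proof.** Let $J$ map a function to the column of its value and gradient at 0. Let $\Gamma_0,\Gamma_k$ result from applying $J$ to both arguments of $r,r_k$. Put $\ell(x)=(1,x)$ and $\tilde\ell(x)=\Gamma_0^{-1}Jr(\cdot,x)=\ell(x)+O(|x|^2)$. From (3),

$$\sum\tilde\ell(x_i)[(f-m_k)(x_i)+\varepsilon_i]=\Gamma_0^{-1}Jm_k,\qquad \sum\tilde\ell(x_i)(Jr_k(x_i,\cdot))^T=I-\Gamma_0^{-1}\Gamma_k. \tag{7}$$

Let $\Theta=\operatorname{diag}(k^{1/2},k^{1/4},\dots,k^{1/4})$. By Lemma 1, $\Theta\Gamma_k\Theta=O_P(1)$. Taylor's formula and the Cauchy–Schwarz inequality give, uniformly in $x$,

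$$(f-m_k)(x)=\ell(x)^TJ(f-m_k)+o_P(1)|x|^2,\qquad \Theta Jr_k(x,\cdot)=\Theta\Gamma_k\ell(x)+o_P(1)|x|^2.$$

Lemma 1 also gives $\sum|x_i|^2=O_P(\sqrt k)$, $\sum|\Theta^{-1}\tilde\ell(x_i)||x_i|^2=O_P(1)$ and

$$\Theta^{-1}\sum\tilde\ell(x_i)\ell(x_i)^T\Theta^{-1}=V_k+o_P(1),\qquad V_k=\begin{pmatrix}1&b_k^T\\ b_k&S_k+b_kb_k^T\end{pmatrix}=O_P(1).$$

Given $f$, the noise sums are martingales. Their quadratic variations show that $\Theta^{-1}\sum\tilde\ell(x_i)\varepsilon_i=(g_k,N_k+g_kb_k)+o_P(1)=O_P(1)$. Substitution in (7) gives first $V_k\Theta\Gamma_k\Theta=I+o_P(1)$, and then

$$\Theta\Gamma_k\Theta=V_k^{-1}+o_P(1),\qquad \Theta J(m_k-f)=V_k^{-1}(g_k,N_k+g_kb_k)+o_P(1). \tag{8}$$

In particular $V_k^{-1}=O_P(1)$. Since $f(x)-f^*=\frac12|x|^2+o(|x|^2)$, (6) follows. ∎

**3. Construction of the limiting process.** By Lemmas 1 and 2, $\sqrt k\,U_k(\bar x_k+k^{-1/4}v)$ differs by $o_P(1)$, uniformly for bounded $v$, from

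$$U(v)=\rho\,\psi\big(|v-D|^2/(2\rho)\big),\qquad \rho=(1+v^TS^{-1}v)^{1/2}, \tag{9}$$

taken at $(D,S)=(D_k,S_k)$. Call a pair $(D,S)$ with $S$ positive definite a *state*, and write $\underline S$ for the least eigenvalue. Put $h=\varphi/(1-\Phi)$ and $\lambda_0=h(0)<1$. Recall that $0<h'<1$.

**Lemma 3.** If $v$ maximizes (9) and $w=S^{-1}v$, then for some $\lambda$

$$(S-\lambda)w=D,\qquad 0<\lambda\le\underline S,\qquad G:=\lambda\rho-h\big(\lambda^2|w|^2/(2\rho)\big)=0. \tag{10}$$

These conditions determine $\lambda$ as a continuous function of the state, and

$$\lambda\le\lambda_0\le\lambda\rho\le2,\qquad |v-D|\le2\underline S^{-1/2}. \tag{11}$$

At *regular* states, where $\lambda<\underline S$, the vector $w$ is unique, and $w,\lambda$ are smooth. If $D\ne0$ and $\partial$ denotes differentiation in $D$ along $w$, then

$$-1<\partial\lambda<0,\qquad \partial w=(1+\partial\lambda)(S-\lambda)^{-1}w. \tag{12}$$

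At *singular* states, where $\lambda=\underline S$, the vector $D$ is orthogonal to the lowest eigenspace, and $w$ is unique up to orthogonal maps of that eigenspace.

**Proof.** Stationarity gives $v-D=\lambda w$ and $G=0$. As in the trust region problem (Moré and Sorensen, 1983), every $v'$ with the same $\rho$ satisfies

$$0\le|v'-D|^2-|v-D|^2=(v'-v)^T(I-\lambda S^{-1})(v'-v).$$

Hence $\lambda\le\underline S$ if $v\neq0$. For $v=0$ this is the second-order condition.

The argument $z$ of $h$ is therefore at most $\lambda(\rho^2-1)/(2\rho)$. With $\lambda_0\le h(z)\le\lambda_0+z$, this gives (11). In an eigenbasis, with eigenvalues $s_j$, every solution of (10) satisfies

$$G_\lambda=\rho-\frac{2zh'}{\lambda}>0,\qquad G_{w_j^2}\ge\frac{\lambda(s_j-\lambda h')}{2\rho}>0,\qquad G_{s_j}\ge0. \tag{13}$$

Let $\lambda$ increase to $\underline S$ with $w=(S-\lambda)^{-1}D$. If $w$ stays bounded, continue by increasing its squared norm in the lowest eigenspace. By (13), $G$ crosses every zero on this path upwards, so it has only one zero. Continuity follows from uniqueness, and smoothness from the implicit function theorem. Differentiating (10) and using (13) gives (12). ∎

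The limiting system, in time $t=\log k$, is

$$\begin{aligned}dg&=-\tfrac12g\,dt+dW,& db&=(\tfrac14b+v)\,dt,\\ dS&=(vv^T-\tfrac12S)\,dt,& dN&=-\tfrac14N\,dt+v\,(dW-g\,dt).\end{aligned} \tag{14}$$

Here $W$ is a scalar Wiener process, $a=-S^{-1}N$, $D=a-b$, and $v$ maximizes (9). Put $d\widehat W=dW+(v^Ta-g)dt$ and $dB=d\widehat W+\lambda\,dt$. Itô's formula gives

$$dD=(\tfrac14D-v)\,dt-w\,d\widehat W=-\tfrac34D\,dt-w\,dB,\qquad dS=(vv^T-\tfrac12S)\,dt, \tag{15}$$

$$da=\tfrac14a\,dt-w\,d\widehat W,\qquad dg=(\tfrac12g-v^Ta)\,dt+d\widehat W. \tag{16}$$

When (15) is regarded as an equation on its own, $\widehat W$ is taken to be a Wiener process.

To allow for ties, a *solution* means a continuous semimartingale whose drift and covariance rates lie, for almost every $t$, in the convex hull of those prescribed by the maximizers $v$. Conditional laws of the future of a solution are solutions. The set of maximizers is locally bounded and has a closed graph, so weak limits of solutions or of Euler schemes are solutions. Since $S_t\ge e^{-t/2}S_0$, (11) gives linear growth of $v$. Thus solutions exist and do not explode, and the laws of those starting in a compact set form a compact set.

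**Lemma 4.** Every solution is at a regular state for almost every $t$.

**Proof.** Near a singular state where $\underline S$ has multiplicity $m$, let $\Pi$ be the spectral projection for the $m$ lowest eigenvalues. It is smooth in $S$. It suffices to consider singular times in this neighbourhood with multiplicity exactly $m$.

At these times $\Pi D=0$. The quadratic variation of a continuous semimartingale does not charge its zero set, so $\Pi w=0$ at almost all of them. Then $\lambda$ equals the multiplier $\lambda'$ of the problem restricted to $\ker\Pi$, which is regular. Thus $\lambda'-\operatorname{tr}(S\Pi)/m$ vanishes. By (12), its diffusion coefficient is nonzero unless $D=0$. At the remaining times $v=0$ and $\operatorname{tr}(S\Pi)/m=\lambda_0$. This last function has derivative $-\lambda_0/2$ there, so these times also form a null set. ∎

Solutions are therefore ordinary weak solutions. The processes $W,\widehat W,B$ differ by locally bounded drifts. By Girsanov's theorem, we may take $B$ to be a Wiener process when proving that an event on a finite time interval has zero or positive probability.

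Let $\mathcal G$ be the open set of states at which the matrix $[S-s,\,D]$ has rank at least $n-1$ for all real $s$. At a singular state in $\mathcal G$, the eigenvalue $\underline S$ is simple.

**Lemma 5.** A solution starting in $\mathcal G$ almost surely never leaves it.

**Proof.** Suppose that the rank condition first fails at time $\tau$, for an eigenvalue $s$. Using countably many starting times and spectral intervals, we may argue locally from a fixed time $t_0<\tau$.

Suppose first that $s\ne\lambda_\tau$. Put $s(t)=ce^{-t/2}$ and $K=[S-s(t),\,D]$. The identity $(s(t)-\lambda)w=D-(S-s(t))w$ expresses $w$, and hence $v$, as $K$ times a bounded vector. So (15) is a linear equation for $K$, and $K_t=K_{t_0}\Xi_t$ with $\Xi_t$ invertible. By Kolmogorov's continuity criterion this holds simultaneously for $c$ in an interval. The left kernel of $K$ is thus constant, a contradiction.

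Now let $s=\lambda_\tau$. Then $s=\underline S$ has multiplicity $m\ge2$, and $D$ is orthogonal to its eigenspace. Put $P=e^{-t/2}S^{-1}$, $x=e^{-t/4}D$ and $\omega=e^{-t/4}w$, so that

$$dP=-\omega\omega^Tdt,\qquad dx=-x\,dt-\omega\,dB.$$

Stop the process so that it and time are bounded, $m$ eigenvalues of $P$ exceed a number $p_1$, and the others are below $p_0<p_1$. Let $p_*$ and $p_*+\delta$ be the least and greatest of these $m$ eigenvalues, and let $x'$ be the corresponding component of $x$. Note that $p_*$ is nonincreasing. For $p_1<p<p_*$ define

$$q=x^T(P-p)^{-1}x,\qquad \Lambda^p=\big(e^q|\det(P-p)|\big)^{-1/m},$$

and put $\Lambda^p=0$ once $p_*\le p$. With $\beta=x^T(P-p)^{-1}\omega$, Itô's formula gives

$$d\Lambda^p=\Lambda^p\Big[\frac{2\beta}m\,dB+\Big(\frac{2-m}{m^2}\beta^2+\frac{2q}m\Big)dt\Big].$$

The drift is at most $q_+\Lambda^p$. Write $u=p_*-p$. Then $q'-C\le q\le q'$ for a number $q'$ between $|x'|^2/(u+\delta)$ and $|x'|^2/u$, and

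$$\Lambda^p\le Cu^{-1+1/m}(u+\delta)^{-1/m}e^{-q'/m}.$$

Splitting at $u=\delta$ shows that $\int q_+\Lambda^p\,dp\le C$. The same bound shows that $\int\Lambda^p_{t_0}\,dp<\infty$, since in $\mathcal G$ either $\delta>0$ or $x'\ne0$. By Fatou's lemma and Fubini's theorem, $\int\Lambda^p\,dp$ is almost surely finite at every later stopping time of the stopped process. At $\tau$, however, $\Lambda^p\ge c/u$. ∎

**Lemma 6.** From every state in $\mathcal G$, the solutions of (14) and (15) are unique in law.

**Proof.** It suffices to prove local uniqueness for (15) with $B$ a Wiener process. Indeed, uniqueness in law implies uniqueness of the joint law with the driving process (Cherny, 2002). The pair $(a,g)$ is then recovered from (16), and Girsanov's theorem applies. At regular states the coefficients are smooth, so consider a singular state.

Choose a moving orthonormal frame in which $S=\operatorname{diag}(s,S')$ with $s=\underline S$. Write $D=(D_1,D')$ and $w=(w_1,w')$. The frame can be taken to solve

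$$\dot O=O\begin{pmatrix}0&-w_1\vartheta^T\\ w_1\vartheta&0\end{pmatrix},\qquad \vartheta=-s(S'-s)^{-1}S'w'.$$

Put $Z=(s,S',D')$, $\mu=s-\lambda$, $y=|w_1|$ and $X=|D_1|=\mu y$. Then $w'=(S'-s+\mu)^{-1}D'$. By (13), the equation $G=0$ locally reads $y^2=F(Z,\mu)$, with $F$ smooth and $F_\mu>0$. Equation (15) becomes

$$\begin{aligned}dD_1&=w_1[(\vartheta^TD'-\tfrac34\mu)\,dt-dB],& \dot s&=s^2y^2-\tfrac12s,\\ dD'&=-(\tfrac34D'+\mu y^2\vartheta)\,dt-w'\,dB,& \dot S'&=S'w'w'^TS'-\tfrac12S'.\end{aligned}$$

The coefficients of $Z$ are smooth in $(Z,\mu)$. The path of $(D_1,Z)$ determines the frame, because $w_1=y\operatorname{sgn}D_1$ for almost all $t$. The equation for $D'$ is linear and homogeneous, so $D'$ is either always zero or never zero. There are three cases.

*Case 1: $y>0$.* Here $y,\mu$ are smooth functions of $(X,Z)$. Change time and measure to make $D_1$ a Wiener process. Then $Z$ solves an equation driven by $\int\operatorname{sgn}D_1\,dD_1$, with coefficients smooth in $(|D_1|,Z)$. Its solution is unique.

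*Case 2: $y=\mu=0$ and $D'=0$.* Locally $\dot s<0$, so $y>0$ immediately after the start, and the initial value of $s$ is never revisited. The same changes of time and measure give $ds/du=s^2-s/(2y^2)$ in the new time $u$. Since $F_s<0<F_\mu$, the value $y$ is nonincreasing in $s$ for fixed $X$. The right side thus satisfies a one-sided Lipschitz condition, which gives uniqueness.

*Case 3: $y=\mu=0$ and $D'\ne0$.* By (13), $\kappa=F(Z,0)$ has a nonzero diffusion coefficient. Change time and measure to make it a Wiener process. Tanaka's formula gives

$$dX=y(\alpha_0\,dt+\alpha_1\,d\kappa)+dL,\qquad dZ=\beta_0\,dt+\beta_1\,d\kappa, \tag{17}$$

where $\alpha_i,\beta_i$ are smooth in $(Z,\mu)$ and $L$ increases only when $X=0$.

We first prove pathwise uniqueness for (17), in a neighbourhood where $|\kappa|\le1$. For two solutions with the same start and the same $\kappa$, let $\delta$ denote differences and bars denote averages. Then

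$$\delta X=\bar\mu\,\delta y+\bar y\,\delta\mu,\qquad 2\bar y\,\delta y=\gamma\,\delta\mu+O(\bar\mu|\delta Z|),\qquad c\le\gamma\le C.$$

Put $R=\bar\mu+2\bar y^2/\gamma$, so that $R\ge c(|\kappa|+|\delta X|^{2/3})$. With $0/0=0$, we obtain

$$\delta y=\delta X/R+O(|\delta Z|),\qquad \delta\mu=O(\bar y|\delta X|/R+|\delta Z|).$$

For $0<\epsilon<1$ set

$$\Delta_0=|\delta X|+|\delta Z|,\quad \Delta=\Delta_0+\epsilon^{1/3},\quad V=|(\delta X,\kappa\,\delta Z,\epsilon)|,\quad d\mathcal A=\frac{dt}{|\kappa|+\epsilon}.$$

We have $|\delta X|/R\le CV/(|\kappa|+\epsilon^{2/3})$ and $V\ge c\Delta_0(|\kappa|+\epsilon)$. Hence $\delta Z$ has drift $O(\Delta)\,d\mathcal A$ and quadratic variation $O(\Delta^2)\,d\mathcal A$.

The vector defining $V$ also has drift $O(\Delta)\,d\mathcal A$, apart from the reflection terms, which can only decrease $V$. Its diffusion coefficient is $(\alpha_1\delta X/R,0,0)+O(\Delta_0)$. Only the component orthogonal to the vector enters the Itô correction of $V$. That correction is therefore at most

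$$\frac CV\Big(\frac{\kappa^2|\delta Z|^2+\epsilon^2}{(|\kappa|+\epsilon^{2/3})^2}+\Delta_0^2\Big)dt\le C\Delta\,d\mathcal A.$$

Let $\Delta^*$ be the running maximum of $\Delta$. Suppose $\mathcal A$ increases by at most $\iota\le1$ between stopping times $\tau\le\tau'$. Lenglart's inequality for $V$ and the Burkholder–Davis–Gundy inequality for $\delta Z$ give

$$\mathsf E\sqrt{\Delta^*_{\tau'}}\le C\,\mathsf E\sqrt{\Delta^*_\tau}+C\iota^{1/4}\,\mathsf E\sqrt{\Delta^*_{\tau'}}.$$

Fix $\iota$ small and iterate. If $\mathcal A_\tau\le l$, then $\mathsf E\sqrt{\Delta^*_\tau}\le C\epsilon^{1/6}e^{C_1l}$. Also $\mathcal A_t\le2l_t\log(1+1/\epsilon)$, where $l_t$ is the maximal local time of $\kappa$. Letting $\epsilon\to0$ shows that the solutions agree until $l_t=1/(24C_1)$. On restarting, the successive waiting times are independent, identically distributed and positive. This proves pathwise uniqueness, and the Yamada–Watanabe theorem determines the law of $(X,Z)$.

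It remains to recover the sign of $D_1$. The measure $dL$ does not charge $\{\kappa<0\}$, where $y\le CX/|\kappa|$. To treat $\{\kappa=0\}$, take a smooth compactly supported $\chi\ge0$ with $\chi(0)=1$, and apply Itô's formula to $X\chi(X/\epsilon^{3/2})\chi(\kappa/\epsilon)$. On its support $y\le C\sqrt\epsilon$, so its $dt$ coefficient is $O(\epsilon^{-1/2})$. The expected time spent there is $O(\epsilon)$. Thus $\mathsf E\int\chi(\kappa/\epsilon)\,dL=O(\sqrt\epsilon)$, and $dL$ is carried by $\{\kappa>0\}$.

Follow $D_1$ until $y=0$. Then replace it by zero until $X=0$ and $\kappa\ge\epsilon$, follow it again until $y=0$, and so on. Call the result $D_1^\epsilon$. By continuity of $y$, there are finitely many switches in finite time. Case 1 and uniqueness for (17), applied alternately, determine the law of $(D_1^\epsilon,Z)$. Under an equivalent measure, $|D_1-D_1^\epsilon|$ is a local martingale plus an increasing process bounded by $\int1_{\{\kappa\le\epsilon\}}dL$. This bound tends to zero. By Lenglart's inequality, $D_1^\epsilon\to D_1$ uniformly in probability. ∎

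Uniqueness and compactness imply that (14) and (15), started in $\mathcal G$, are Markov processes whose laws depend continuously on the starting point. Denote their semigroups by $P_t$ and $Q_t$, respectively.

**4. The stationary regime.** Let $\mathcal K$ be the span of $D,SD,S^2D,\dots$. Its orthogonal complement is spanned by the eigenvectors orthogonal to $D$. Call a state *cyclic* if $\mathcal K=R^n$. Such a state is regular and belongs to $\mathcal G$.

Call a cyclic state *good* if, for all $(b,g)$, the noise field of (14) and its iterated brackets with the Stratonovich drift and itself span the whole space. By Hörmander's theorem, the diffusion killed outside a small ball about such a point has a continuous transition density (Hörmander, 1967; Ichihara and Kunita, 1974). Consequently, for all starting points $x$ in a smaller ball,

$$P_t(x,\cdot)\ge c\nu \tag{18}$$

for some $t,c>0$ and some probability measure $\nu$ with a continuous density, compactly supported over $\mathcal G$. The bracket condition is unchanged by adding a smooth multiple of the noise field to the drift. It therefore passes to (15), and the analogue of (18) holds for $Q_t$.

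**Lemma 7.** There is an open dense set of spectra $s_1,\dots,s_n>1$ such that every cyclic state with a sufficiently close spectrum and sufficiently small $|D|$ is good.

**Proof.** Use $B$ as the noise. The variable $\tilde g=g+|b|^2/2$ satisfies $d\tilde g=(\tilde g/2-v^TD-\lambda)dt+dB$. For nonzero $\epsilon_1,\dots,\epsilon_n$, introduce coordinates by

$$D_i=\epsilon_ie^{l_i},\quad \tilde g=-e^{t/2}l_0,\quad b_i=e^{t/4}\epsilon_i\beta_i,\quad S_{ij}=e^{-t/2}(s_i\delta_{ij}+\epsilon_i\epsilon_j\varsigma_{ij}).$$

The fields do not depend on $\beta$ or $l_0$. They extend smoothly to $\epsilon=0$, since the $i$th components of $w$, $v$ and $\partial w$ vanish when $\epsilon_i=0$. At $\epsilon=0$, the noise field (up to sign) and the space-time drift are

$$\mathcal X=\sum_{i=0}^n\alpha_i(t)\partial_{l_i},\qquad \alpha_0=e^{-t/2},\qquad \alpha_i=(s_ie^{-t/2}-\lambda_0)^{-1},$$

$$\mathcal Y=\partial_t+\sum_{i=0}^nd_i(t)\partial_{l_i}+\sum_ic_i(t)e^{l_i}\partial_{\beta_i}+\sum_{i\le j}c_{ij}(t)e^{l_i+l_j}\partial_{\varsigma_{ij}},$$

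with $c_i,c_{ij}>0$. Choose the spectrum so that the numbers $\alpha_i(0)$ and $\alpha_i(0)+\alpha_j(0)$, $1\le i\le j\le n$, are all distinct. By the Vandermonde determinant, the fields $\operatorname{ad}_{\mathcal X}^m\mathcal Y$, $m\ge2$, span the $\beta$ and $\varsigma$ directions.

Modulo these directions, $\operatorname{ad}_{\mathcal Y}^m\mathcal X=\sum\alpha_i^{(m)}\partial_{l_i}$. The analytic functions $\alpha_0,\dots,\alpha_n$ are linearly independent, since the last $n$ have distinct poles. Thus finitely many brackets span the space at $t=0$, $l=0$, $\varsigma=0$. This persists for small $\epsilon$ and nearby spectra. ∎

**Lemma 8.** (a) Every solution, from any state, has positive probability of being at a good state at some fixed time.

(b) For $Y,Y'\in\mathcal G$ there are $T$ and a matrix $S^*$ with simple spectrum such that the supports of $Q_T(Y,\cdot)$ and $Q_T(Y',\cdot)$ each contain an orthogonal image of $(0,S^*)$.

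**Proof.** By the support theorem (Stroock and Varadhan, 1972), a solution has positive probability of following, to any accuracy, any regular trajectory of the control system

$$\dot D=-\tfrac34D-\tfrac12\partial w+u(t)w,\qquad \dot S=vv^T-\tfrac12S.$$

The first argument in Lemma 5 shows that $\mathcal K$ is constant while the state is regular, for solutions and for these trajectories.

Large controls approximate the flows $\dot D=\pm w$ in arbitrarily short time. The outward flow stays regular by (12). Along it, $\log|D_i|$ grows at rate $1/(s_i-\lambda)$. Hence $|D|\to\infty$, and $D/|D|$ tends to the lowest eigenvector $e$ of $S|_{\mathcal K}$.

At $|D|=R$, set $u=0$ for time $\tau/R^2$. By (11) and (12), the state stays regular and $S$ changes by $\tau ee^T+o(1)$ as $R\to\infty$. Repeating this operation, we can *raise* the eigenvalues on $\mathcal K$ to any distinct values above $\|S\|$, with arbitrary accuracy and in arbitrarily short time. When all eigenvalues exceed 1, the inward flow is regular and brings $D$ arbitrarily near zero.

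Let $j$ be the largest value of $\dim\mathcal K$ attained with positive probability. By lower semicontinuity and Lemma 4, it is attained with positive probability at a regular state at a fixed time. Suppose $j<n$. Restart from such a state, and choose $t_0>0$ with $e^{-t_0/2}\|S\|<\lambda_0/4$. Raise the eigenvalues on $\mathcal K$ above $\|S\|+e^{t_0}$, and restart again.

Consider the equation with $v$ restricted to this $\mathcal K$, driven by the same $B$. Up to time $2t_0$ it is smooth, its upper $j$ eigenvalues are separated from the rest, and its $D$ is cyclic in $\mathcal K$. The original solution must coincide with it. Indeed, just after any time of agreement, maximality of $j$ forces $\Pi D=0$, where $\Pi$ projects onto the lower $n-j$ eigenvectors. Then $\Pi w=0$ almost everywhere, $\Pi$ is constant, and the restricted equation holds.

By the inward flow of the restricted system, $|D|<1$ near time $t_0$ with positive probability. Then (11), applied in $\mathcal K$, gives $\rho<4$ and $\lambda>\lambda_0/4>\underline S$. This contradicts (10), so $j=n$.

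From a cyclic state, raising followed by the inward flow reaches the states of Lemma 7. This proves (a). For (b), let cyclic states be reached at times $t,t'$. Choose $T>t,t'$ and $S^*$ with sufficiently large distinct eigenvalues. Raise the spectra to those of $e^{(T-t)/2}S^*$ and $e^{(T-t')/2}S^*$, bring $D$ near zero, and wait. ∎

Let $\gamma_S$ be the density of $\zeta=(a,g)$ when $a\sim N(0,S^{-1})$ and $g\sim N(0,1)$ are independent. Call a solution *entire* if it is defined for all real $t$ and its marginal laws $\pi_t$ are tight, with $S^{-1}$ included among the variables. Such solutions are constructed in the proof of Theorem 2.

**Theorem 1.** Equation (15) has a unique orthogonally invariant stationary law $\mathcal L_n$, and this law has a nonzero absolutely continuous part. For every entire solution of (14) and every $t$:

1. the conditional density of $(a_t,g_t)$ given $(D_t,S_t)$ is $\gamma_{S_t}$;
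2. the law of $(D_t,S_t)$, averaged over the orthogonal group, is $\mathcal L_n$.

**Proof.** Fix $\epsilon>0$ and a compact set $K$ with $\pi_t(K)\ge1-\epsilon$ for all $t$. Use Lemma 8(a), (18) and compactness of the solution laws. They give $c>0$ and finitely many pairs $(t_j,\nu_j)$, with $t_j\le T$, such that every solution from $K$ has law at least $c\nu_j$ at time $t_j$ for some $j$.

By Lemma 5, the probability $p_t$ of being outside $\mathcal G$ satisfies $p_{t+T}\le p_t-c(p_t-\epsilon)$. Starting in the remote past and then letting $\epsilon\to0$ gives $p_t=0$. Thus $\pi_{t+s}=\pi_tP_s$. Weak limits of the $\pi_t$ are again marginals of entire solutions, so the laws of the state are tight within $\mathcal G$.

To prove assertion 1, put $Y=(D,S)$ and $\alpha=v^Ta-g$. Equations (15) and (16) give

$$\tfrac12d(a^TSa+g^2)=-\alpha\,d\widehat W+\tfrac12(\alpha^2+1+v^Tw)\,dt,\qquad d\log\det S=(v^Tw-\tfrac n2)\,dt.$$

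Let $\mathsf Q$ be the law under which $\widehat W$ is a Wiener process. The Girsanov density of the law of (14) with respect to $\mathsf Q$ is therefore

$$e^{(n+2)t/4}\,\gamma_{S_t}(\zeta_t)/\gamma_{S_0}(\zeta_0).$$

Under $\mathsf Q$, the law of $(Y,\widehat W)$ does not depend on $\zeta_0$. By (16), $\zeta_t=\Psi_t\zeta_0$ for an affine map $\Psi_t$ with Jacobian $e^{(n+2)t/4}$. Hence, for an initial law $\nu=R(Y_0,\zeta)\gamma_{S_0}(\zeta)\,d\zeta\,\nu_0(dY_0)$,

$$\nu P_t\chi=\int\nu_0(dY_0)\;\mathsf E^{\mathsf Q}_{Y_0}\int\chi(Y_t,\zeta)\,R(Y_0,\Psi_t^{-1}\zeta)\,\gamma_{S_t}(\zeta)\,d\zeta. \tag{19}$$

Differences are transformed by $\Psi_t^{-1}$ according to

$$\delta a_0=e^{-t/4}\delta a_t,\qquad \delta g_0=e^{-t/2}\delta g_t+(e^{-t/4}b_t-b_0)^T\delta a_0.$$

Let $\chi$ be bounded and compactly supported, with $\int\chi(Y,\zeta)\gamma_S(\zeta)\,d\zeta=0$ for every $Y$. For $\nu=\nu_j$, take $\nu_0$ finite and $R$ continuous with compact support. By the last display, the oscillation in $\zeta$ of the factor $R$ in (19), over the support of $\chi$, tends uniformly to zero. Thus $\nu_jP_t\chi\to0$.

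Now apply the minorization repeatedly, starting in the remote past. For any $T_0$, it represents $\pi_t$ as a mixture of measures $\nu_jP_s$ with $s\ge T_0$, plus a remainder of mass at most $2\epsilon$. It follows that $\pi_t\chi=0$ for all such $\chi$, which is assertion 1. Formula (19) with $R=1$ then shows that the laws of $Y_t$ evolve by $Q_t$.

For assertion 2, let $\bar Q_t$ be $Q_t$ followed by a uniform orthogonal transformation. The state $(0,S^*)$ of Lemma 8(b) belongs to $\mathcal G$, and it leads to a good state by Lemma 8(a). By continuity in the starting point and (18), the laws $\bar Q_t(Y,\cdot)$ and $\bar Q_t(Y',\cdot)$ overlap at some time, uniformly near any given pair $Y,Y'\in\mathcal G$. Total variation does not increase with time. So for every compact $K\subset\mathcal G$ there are $T,c>0$ with

$$\|\bar Q_T(Y,\cdot)-\bar Q_T(Y',\cdot)\|\le2-c,\qquad Y,Y'\in K.$$

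Take the averaged laws of the state for two entire solutions, and let $2\delta$ be the limit of their distance as $t\to-\infty$. Suppose $\delta>0$. By tightness in $\mathcal G$, the positive and negative parts of their difference each give mass at least $\delta/2$ to a fixed compact set at all sufficiently early times. The distance then falls by at least $c\delta/2$ in each such period $T$, which is impossible.

The averaged laws therefore coincide. Comparing a solution with its time shifts shows that the common law is stationary. The same entrance and overlap arguments give uniqueness among invariant stationary laws of (15), and (18) gives the absolutely continuous part. ∎

**5. Limit distribution of the errors and validity of the error bounds.** We return to the algorithm and to arbitrary $\sigma$.

**Theorem 2.** Let A1–A2 hold, and let $f$ be minimized by algorithm (1). On $\Omega_0$, the conditional law given $f$ of the left side of (2) converges weakly, in probability, to the law of its right side. Here $(D,S)\sim\mathcal L_n$, and $(a,g)$ has conditional density $\gamma_S$. The first component of the limit is not Gaussian, and the limit of $\det S_k$ is not constant.

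**Proof.** Use the normalization of Section 2. Take any events $E_k\subset\Omega_0$ determined by $f$, with probabilities bounded away from zero along a subsequence. Under $\mathsf P(\cdot\mid E_k)$ the noise has its original law, and Lemmas 1 and 2 remain valid.

Put $v_j=j^{1/4}(x_{j+1}-\bar x_j)$. The unnormalized sums defining $S_j$ and $N_j$ have increments

$$\frac j{j+1}(x_{j+1}-\bar x_j)(x_{j+1}-\bar x_j)^T,\qquad \frac j{j+1}(x_{j+1}-\bar x_j)(\varepsilon_{j+1}-j^{-1/2}g_j).$$

Thus $(g_j,b_j,S_j,N_j)$ follows the Euler scheme for (14), up to factors $1+O(1/j)$ in its coefficients, with $dt=1/j$, $dW=\varepsilon_{j+1}/\sqrt j$ and $v=v_j$. For every $L$, Lemma 1 gives

$$\sum_{k/L\le j\le Lk}|v_j|^3/j=O_P(1).$$

After localization, this gives uniform integrability of the drift and covariance rates, and the Lindeberg condition. The paths in time $t=\log(j/k)$ are therefore tight, with continuous limits.

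By (9), whenever $v_j$ is bounded, $(D_j,S_j,v_j)$ is within $o_P(1)$ of the graph of the maximizers. The contribution of large $v_j$ is negligible by the third-moment bound. Every subsequential limit is thus a solution of (14), and it is entire by Lemma 2.

Let $\chi$ be a bounded continuous orthogonally invariant function, and put $\chi_k=\chi(D_k,S_k,a_k,g_k)$. Theorem 1 gives $\mathsf E[\chi_k\mid E_k]\to\bar\chi$, the mean under the stated limit law. Apply this to

$$E_k=\Omega_0\cap\{\pm(\mathsf E[\chi_k\mid f]-\bar\chi)>\epsilon\}.$$

It follows that $\mathsf P(E_k)\to0$. Hence $\mathsf E[\chi_k\mid f]\to\bar\chi$ in probability on $\Omega_0$.

By Lemma 1 and (6), $k^{1/4}x_{0k}=a_k+o_P(1)$ and

$$\sqrt k\,(y_{0k}-f^*)=g_k-a_k^TD_k+\tfrac12|a_k|^2+o_P(1).$$

Taylor's formula gives the second component of (2). Together with the third-moment bound and the identity $k^{-1/2}\sum|x_i|^2=\operatorname{tr}S_k+|b_k|^2$, it also gives the third.

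Because of the term $\frac12|a|^2$, the right tail of the first component decays no faster than exponentially, so that component is not Gaussian. The absolutely continuous part of $\mathcal L_n$ shows that $\det S$ is not constant. ∎

Since $\det S_k=\det V_k$, the normalized information on the value and gradient at the minimum has no deterministic limit. The last theorem shows that this does not affect the error bounds. Let $H_k=\nabla^2m_k(x_{0k})$, let $C_k$ be the conditional covariance of $\nabla\xi(x_{0k})$, and put $F_k(y)=\mathsf P(\min_A\xi\le y\mid\mathcal F_k)$.

**Theorem 3.** Under the assumptions of Theorem 2, and in the same sense, the conditional laws given $f$ of

$$\frac{y_{0k}-f(x_{0k})}{\sqrt{s_k(x_{0k})}},\qquad (x_{0k}-x^*)^TH_kC_k^{-1}H_k(x_{0k}-x^*),\qquad F_k(f^*)$$

converge to $N(0,1)$, $\chi^2_n$ and the uniform law on $[0,1]$, respectively. In particular, if $I_k$ is the interval between the $\alpha/2$ and $1-\alpha/2$ quantiles of $F_k$, then

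$$\mathsf P(f^*\in I_k\mid f)\to1-\alpha\quad\text{in probability on }\Omega_0.$$

**Proof.** By (6), (8) and $\eta_k\to0$, the first two statistics differ by $o_P(1)$ from

$$\frac{g_k-a_k^TD_k}{(1+D_k^TS_k^{-1}D_k)^{1/2}},\qquad a_k^TS_ka_k.$$

These are continuous orthogonally invariant functions, and under $\gamma_S$ they have the asserted laws.

For the third, draw $\xi'$ from the conditional law given $\mathcal F_k$, conditionally independently of $f$. Then $\|\xi'-f\|_{C^2}=o_P(1)$ and $\nabla\xi'(0)=O_P(k^{-1/4})$. So the minimizer of $\xi'$ is $O_P(k^{-1/4})$. By (8), uniformly for bounded $u$,

$$\sqrt k\,(\xi'(k^{-1/4}u)-y_{0k})=\tfrac12|u-a_k|^2-g'+a'^T(u-b_k)+o_P(1),$$

where $(a',g')$ has density $\gamma_{S_k}$ given $f$ and the data. Minimizing over $u$ gives

$$\sqrt k\,(y_{0k}-\min\xi')=g'-a'^TD_k+\tfrac12|a'|^2+o_P(1).$$

Let $\mathcal H_{D,S}$ be the distribution function of $g-a^TD+\frac12|a|^2$ under $\gamma_S$. It is jointly continuous in its argument and in $(D,S)$. Therefore

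$$F_k(f^*)=1-\mathcal H_{D_k,S_k}\big(g_k-a_k^TD_k+\tfrac12|a_k|^2\big)+o_P(1).$$

By the proof of Theorem 2, the limit is the probability integral transform of a continuous conditional law. It is therefore uniform. ∎

Theorems 2 and 3 do not cover boundary minima or estimated covariance parameters, and they do not assert convergence for each individual objective. The law $\mathcal L_n$ is characterized by (15), but it is not needed to compute the intervals of Theorem 3.

## REFERENCES

Bect, J., F. Bachoc and D. Ginsbourger (2019). A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli,* **25**(4A), 2883–2919.

Cherny, A.S. (2002). On the uniqueness in law and the pathwise uniqueness for stochastic differential equations. *Theory Probab. Appl.,* **46**(3), 406–419.

Du, K., Y. Nair and L. Janson (2025). Bernstein–von Mises for adaptively collected data. arXiv:2511.06639.

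Han, Q. (2026). Thompson sampling: precise arm-pull dynamics and adaptive inference. arXiv:2601.21131.

Hora, R.B., and R.J. Buehler (1966). Fiducial theory and invariant estimation. *Ann. Math. Statist.,* **37**, 643–656.

Hörmander, L. (1967). Hypoelliptic second order differential equations. *Acta Math.,* **119**, 147–171.

Ichihara, K., and H. Kunita (1974). A classification of the second order degenerate elliptic operators and its probabilistic characterization. *Z. Wahrsch. Verw. Gebiete,* **30**, 235–254.

Katkauskaitė, A. (1990). Minimization algorithm in the presence of random noise. *Informatica,* **1**(1), 59–70.

Lai, T.L., and C.Z. Wei (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.,* **10**, 154–166.

Moré, J.J., and D.C. Sorensen (1983). Computing a trust region step. *SIAM J. Sci. Statist. Comput.,* **4**, 553–572.

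Revuz, D., and M. Yor (1999). *Continuous Martingales and Brownian Motion.* 3rd ed. Springer, Berlin.

Ryzhov, I.O. (2016). On the convergence rates of expected improvement methods. *Operations Research,* **64**(6), 1515–1528.

Scarlett, J. (2018). Tight regret bounds for Bayesian optimization in one dimension. arXiv:1805.11792.

Stroock, D.W., and S.R.S. Varadhan (1972). On the support of diffusion processes with applications to the strong maximum principle. In *Proc. Sixth Berkeley Symp. Math. Statist. Probab.,* Vol. 3. pp. 333–359.

Stroock, D.W., and S.R.S. Varadhan (1979). *Multidimensional Diffusion Processes.* Springer, Berlin.

Wang, J., H. Wang, S.H. Ng and C.G. Petra (2025). Bayesian optimization with expected improvement: no regret and the choice of incumbent. arXiv:2508.15674.

Wang, S., J. Xia, H. Wang and S.H. Ng (2026). Principled design of expected improvement for continuous simulation optimization. arXiv:2610.18434.

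Žilinskas, A. (1986). *Global Optimization.* Mokslas, Vilnius (in Russian).
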